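# A Short Convergence Proof for DES-LOC via Trajectory Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

DES-LOC reduces communication in distributed training by averaging parameters and momenta on separate schedules. Its main guarantee, due to Iacob et al., is an $\mathcal O(1/\sqrt T)$ rate for SGD with momentum on non-convex, heterogeneous losses, with a leading term independent of both schedules. The original proof expands three recursions, evaluates a nested geometric sum and optimizes an auxiliary parameter. We give a self-contained proof that needs none of these operations. When whole trajectories are measured in one mean-square norm, each update rule becomes a scalar inequality that can be solved in a line. We recover the full theorem, with smaller constants and twice the range of step sizes. The argument also covers deterministic synchronization periods.

## 1 Introduction

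Local SGD [6] saves bandwidth by letting workers take several steps between parameter averages. With momentum, each worker holds a second vector, which the analysis of Yu, Jin and Yang [3] averages together with the parameters. Iacob et al. [1] introduced DES-LOC to separate the two schedules. Their main result, Theorem 1 of [1], shows that for SGD with momentum (SGDM) the schedules affect the rate only through a constant $\psi$ in an $\mathcal O(1/T)$ term.

Much of their proof is spent producing $\psi$. It expresses the disagreement between workers at each time through all earlier gradients, and then averages these expressions over time. Since the theorem needs only the time average, we ask:

> *Can the time-averaged disagreement be read directly from the update rules, without solving them?*

It can. Delaying a sequence that starts at zero does not increase its mean square. After taking trajectory norms, a recursion therefore has the same unknown on both sides, and one division bounds it.

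> **Contributions:**
>
> 1. **A short proof.** One lemma, proved by three scalar inequalities, replaces all the geometric sums of [1]. The rest uses smoothness, one completed square and the triangle inequality.
> 2. **Full strength.** We keep the assumptions, the step size and the constant $\psi$ of [1]. Each term of our explicit bound is at most $3/4$ of the corresponding term there.
> 3. **Periodic schedules.** The same proof handles fixed periods, for which the SGDM analysis of [1] substitutes random averaging.

## 2 DES-LOC in the Trajectory Norm

There are $M$ workers, whose goal is to minimize

$$
f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad f_m(x)=\mathbb E_{\xi\sim\mathcal D_m}[F_m(x;\xi)],\qquad x\in\mathbb R^d. \tag{1}
$$

For vectors $y_t^1,\dots,y_t^M$, we write $\bar y_t=\frac1M\sum_m y_t^m$ for their **mean** and $\tilde y_t^m=y_t^m-\bar y_t$ for their **deviations**.

### 2.1 The DES-LOC-SGDM Algorithm

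Fix $\eta>0$, $\beta\in[0,1)$, $p_x\in(0,1]$ and $p_u\in[0,1]$. All workers start from $x_0^m=x_0$ and $u_{-1}^m=0$. Step $t=0,\dots,T-1$ of the algorithm analyzed in [1] is:

1. Each worker draws $\xi_t^m\sim\mathcal D_m$ and computes $g_t^m=\nabla F_m(x_t^m;\xi_t^m)$.
2. Each worker sets $u_t^m=\beta u_{t-1}^m+(1-\beta)g_t^m$. With probability $p_u$, all these momenta are replaced by their mean.
3. Each worker sets $x_{t+1}^m=x_t^m-\eta u_t^m$. With probability $p_x$, all these parameters are replaced by their mean.

As in the analysis of [1], the samples and the averaging decisions are mutually independent. Let the coins $c_t^u,c_t^x\in\{0,1\}$ equal $1$ when the respective average is skipped. Averaging preserves means and erases deviations, so

$$
\bar u_t=\beta\bar u_{t-1}+(1-\beta)\bar g_t,\qquad \bar x_{t+1}=\bar x_t-\eta\bar u_t, \tag{2}
$$

$$
\tilde u_t=c_t^u\big(\beta\tilde u_{t-1}+(1-\beta)\tilde g_t\big),\qquad \tilde x_{t+1}=c_t^x\big(\tilde x_t-\eta\tilde u_t\big). \tag{3}
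$$

### 2.2 The Trajectory Norm

For families $y=(y_t^m)$ and $w=(w_t^m)$ of square-integrable random vectors, define

$$
\langle y,w\rangle_T=\frac1{TM}\sum_{t=0}^{T-1}\sum_{m=1}^M\mathbb E\langle y_t^m,w_t^m\rangle,\qquad \|y\|_T^2=\langle y,y\rangle_T. \tag{4}
$$

A sequence without a worker index is treated as equal on all workers. This Hilbert norm has three immediate properties.

- **Splitting.** Since $\sum_m\tilde y_t^m=0$, we have $\|y\|_T^2=\|\bar y\|_T^2+\|\tilde y\|_T^2$. In particular, taking means or deviations does not increase the norm.
- **Delay.** If $y_{-1}=0$, then $\|(y_{t-1})_t\|_T\le\|y\|_T$, because the delay only drops the last term of the sum.
- **Coins.** If each $c_t\in\{0,1\}$ has mean $q$ and is independent of $y_t$, then $\|(c_ty_t)_t\|_T^2=q\|y\|_T^2$.

Applied to (2) and (3), these properties give (Lemma 3 in Appendix A.2)

$$
\|\bar u\|_T\le\|\bar g\|_T,\qquad \|\tilde x\|_T^2\le\eta^2\psi\,\|\tilde g\|_T^2,\qquad\text{where}\quad
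\psi=\frac{4(1-p_x)}{p_x^2}\cdot\frac{(1-\beta)(1-p_u)}{1-(1-p_u)\beta}. \tag{5}
$$

> **Takeaway:** Disagreement passes from gradients to momenta, and from momenta to parameters. Each passage contributes one of the two factors of $\psi$.

## 3 Convergence Guarantees for DES-LOC

We work under the three assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla f_m$ is $L$-Lipschitz, and $f\ge f^*$ for some $f^*\in\mathbb R$.

**Assumption 2 (Noise).** For all $m$ and $x$, with $\xi\sim\mathcal D_m$,
$$\mathbb E\,\nabla F_m(x;\xi)=\nabla f_m(x),\qquad \mathbb E\|\nabla F_m(x;\xi)-\nabla f_m(x)\|^2\le\sigma^2.$$

**Assumption 3 (Heterogeneity).** For all $x$,
$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2.$$

**Theorem 1.** *Under Assumptions 1–3, let $\Delta=f(x_0)-f^*$, let $\psi$ be as in (5), and let*

$$
\eta_0=\frac1{4L}\min\left(1-\beta,\ \frac1{6\sqrt{\psi\max(1,B^2-1)}}\right), \tag{6}
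$$

*with $1/0=\infty$. For all $T\ge1$ and $0<\eta\le2\eta_0$, DES-LOC-SGDM satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{3\Delta}{\eta T}+\frac{3\eta L\sigma^2}{2M}+\frac{3\eta^2L^2\beta^2\sigma^2}{(1-\beta)^2M}+6\eta^2L^2\psi(\sigma^2+G^2). \tag{7}
$$

*In particular, for $\eta=\min(\eta_0,1/\sqrt T)$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac3{\sqrt T}\left(f(x_0)-f^*+\frac{L\sigma^2}{2M}\right)+\mathcal O\!\left(\frac{1+\psi}T\right). \tag{8}
$$

*The implied constant depends only on $\Delta,L,\sigma,G,B$ and $\beta$.*

Theorem 1 of [1] is (8) with $4$ in place of $3$. The explicit bound in the appendix of [1] is also covered. It requires $\eta\le\eta_0$, has coefficients $4,2,4,8$ where (7) has $3,\frac32,3,6$, and has $3G^2$ in place of $G^2$.

The proof, in Appendix A, uses the synchronization schedule only through (2) and (5). It therefore also applies to the periodic scheme of [1, Algorithm 1], run with SGDM and without clipping. In that scheme, after $g_t^m$ is computed, $u_{t-1}^m$ is replaced by $\bar u_{t-1}$ if $K_u$ divides $t$, and $x_t^m$ is replaced by $\bar x_t$ if $K_x$ divides $t$. The two local updates follow, with no further averaging.

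**Corollary 2.** *For the periodic scheme, Theorem 1 holds with $\psi=K_x^2$. This is true for every $K_u$, and also when momenta are never averaged.*

## 4 Related Work and Limitations

**The original proof.** We share with [1] the plan of combining descent along a virtual iterate with a bound on worker drift. Our completed square packages their estimates of two inner products. The simplification lies in the three lemmas on which their argument rests:

| Quantity | Argument in [1] | Argument here |
|---|---|---|
| Lag of the virtual iterate | Expand the momentum, apply weighted Jensen, exchange the sums | One scalar inequality, (15) |
| Worker drift | Introduce a Young parameter, expand two recursions, substitute one into the other, exchange and evaluate sums twice, optimize the parameter | Two scalar inequalities, (16) and (17) |
| Gradient disagreement | A separate heterogeneity lemma and a variance decomposition | One triangle inequality, in Step 4 |

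**Momentum and local updates.** The virtual iterate is a standard device for heavy-ball methods [4, 5]. Yu et al. [3] use it for local SGDM with a common period for both states. Following the worker mean and bounding deviations from it is likewise standard [6, 7]. MT-DAO [2] extends the guarantee of [1] to several momenta.

**Norms on trajectories.** Bounding each component of a feedback loop in a signal norm, and then closing the loop, is the small-gain method of control theory [8]. Nedić, Olshevsky and Shi [9] apply it to deterministic, strongly convex distributed optimization, using a weighted maximum norm. Xu et al. [10] use sums of squares over time to analyze deterministic gradient tracking. We claim no novelty for this method, and we invoke no theorem from these works. Our contribution is its application to DES-LOC in the norm (4), where random averaging acts as a scalar factor and the quantity to be bounded is itself a squared norm.

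**Limitations.** We do not treat the supplementary Adam results of [1]. The table refers to the May 2025 arXiv text of [1]. We know of no shorter proof of the theorem, but have not compared ours with the appendices of the conference version or of [2]. Finally, we have not optimized the higher-order terms. For a common period $K$, the bound of [3] has $K\sigma^2$ where Corollary 2 has $K^2\sigma^2$.

## 5 Conclusion

The convergence of DES-LOC-SGDM can be proved without solving any of its recursions. Taking trajectory norms first turns the update rules into three scalar inequalities, two of which give the two factors of $\psi$. To analyze another mean-preserving synchronization schedule, it suffices to establish the second inequality of (5) for it.

# Appendix

## A Convergence Analysis of DES-LOC-SGDM

We prove Theorem 1 from (2) and (5). Inequalities (5) are proved independently in Section A.2.

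All norms below are finite. Indeed, each $\nabla f_m$ grows at most linearly and the noise has bounded variance, so the iterates, momenta and gradients are square integrable by induction on $t$.

Put $\kappa=\beta/(1-\beta)$, $\lambda=\eta L+2(\eta L\kappa)^2$ and $\varepsilon=\eta^2L^2\psi$. The hypothesis $\eta\le2\eta_0$ implies

$$
\lambda\le\frac{1-\beta}2+\frac{\beta^2}2\le\frac12,\qquad \varepsilon\max(1,B^2-1)\le\frac1{12}. \tag{9}
$$

**Step 1 (the assumptions as norm bounds).** Define

$$
h_t^m=\nabla f_m(x_t^m),\qquad a_t^m=\nabla f_m(\bar x_t),\qquad D=L\|\tilde x\|_T.
$$

Then $\bar a_t=\nabla f(\bar x_t)$, so the left side of (7) is $\|\bar a\|_T^2$. We have

$$
\begin{aligned}
\|h-a\|_T&\le D, &\qquad \|\tilde a\|_T^2&\le G^2+(B^2-1)\|\bar a\|_T^2,\\
\|g-h\|_T&\le\sigma, &\qquad \|\bar g\|_T^2&\le\|\bar h\|_T^2+\sigma^2/M.
\end{aligned} \tag{10}
$$

The first row follows from Assumption 1, and from Assumption 3 with splitting. The second row holds because, given the history before step $t$, the errors $g_t^m-h_t^m$ are independent, have mean zero and have variance at most $\sigma^2$.

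**Step 2 (virtual iterates).** Let $z_t=\bar x_t-\eta\kappa\bar u_{t-1}$ and $b_t=\nabla f(z_t)$. Smoothness, the delay property and (5) give

$$
\|b-\bar a\|_T\le\eta L\kappa\,\|\bar g\|_T. \tag{11}
$$

We have $z_0=x_0$, and (2) gives $z_{t+1}-z_t=-\frac{\eta}{1-\beta}(\bar u_t-\beta\bar u_{t-1})=-\eta\bar g_t$. Since $f$ is $L$-smooth,

$$
f(z_{t+1})\le f(z_t)-\eta\langle b_t,\bar g_t\rangle+\tfrac12\eta^2L\|\bar g_t\|^2.
$$

The vector $b_t$ is determined before step $t$, so $\mathbb E\langle b_t,\bar g_t\rangle=\mathbb E\langle b_t,\bar h_t\rangle$. Take expectations, sum over $t<T$ and use $f(z_T)\ge f^*$ to obtain

$$
2\langle b,\bar h\rangle_T\le\frac{2\Delta}{\eta T}+\eta L\|\bar g\|_T^2. \tag{12}
$$

**Step 3 (completing a square).** We have

$$
\|\bar a\|_T^2+\tfrac12\|\bar h\|_T^2\le2\langle b,\bar h\rangle_T+2\|b-\bar a\|_T^2+\|\bar h-\bar a\|_T^2,
$$

because the right side minus the left side equals $\frac12\|\bar h+2(b-\bar a)\|_T^2$. By (12), (11) and $\|\bar h-\bar a\|_T\le\|h-a\|_T\le D$, the right side is at most $\frac{2\Delta}{\eta T}+\lambda\|\bar g\|_T^2+D^2$. By (9) and (10), $\lambda\|\bar g\|_T^2\le\frac12\|\bar h\|_T^2+\lambda\sigma^2/M$. The terms in $\bar h$ cancel, leaving

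$$
\|\bar a\|_T^2\le\frac{2\Delta}{\eta T}+\frac{\lambda\sigma^2}M+D^2. \tag{13}
$$

**Step 4 (worker drift).** Take deviations in $g=(g-h)+(h-a)+a$. Splitting, the triangle inequality and (10) give $\|\tilde g\|_T\le\sigma+D+\|\tilde a\|_T$. Hence, by (5),

$$
D^2\le\varepsilon\|\tilde g\|_T^2\le3\varepsilon\big(\sigma^2+D^2+\|\tilde a\|_T^2\big).
$$

Since $3\varepsilon\le\frac14$, we can move the term in $D^2$ to the left. Using (10) and (9) once more,

$$
D^2\le4\varepsilon\big(\sigma^2+\|\tilde a\|_T^2\big)\le4\varepsilon(\sigma^2+G^2)+\tfrac13\|\bar a\|_T^2. \tag{14}
$$

**Step 5 (final).** Substituting (14) into (13) gives

$$
\|\bar a\|_T^2\le\frac{3\Delta}{\eta T}+\frac{3\lambda\sigma^2}{2M}+6\varepsilon(\sigma^2+G^2),
$$

which is (7). If $\eta=\min(\eta_0,1/\sqrt T)$, then $\eta\le1/\sqrt T$ and $1/\eta\le\sqrt T+1/\eta_0$, so

$$
\|\bar a\|_T^2\le\frac3{\sqrt T}\left(\Delta+\frac{L\sigma^2}{2M}\right)+\frac1T\left(\frac{3\Delta}{\eta_0}+\frac{3L^2\kappa^2\sigma^2}M+6L^2\psi(\sigma^2+G^2)\right).
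$$

By (6), $1/\eta_0=\mathcal O(1+\sqrt\psi)=\mathcal O(1+\psi)$. This proves (8). $\qquad\blacksquare$

### A.1 Extension to Periodic Synchronization

*Proof of Corollary 2.* The means still satisfy (2), so $\|\bar u\|_T\le\|\bar g\|_T$ by (15) below. The deviations now satisfy

$$
\tilde u_t=\beta c_t^u\tilde u_{t-1}+(1-\beta)\tilde g_t,\qquad \tilde x_{t+1}=c_t^x\tilde x_t-\eta\tilde u_t,
$$

where $c_t^u,c_t^x\in\{0,1\}$ are deterministic and vanish at the averaging times. The first recursion and the delay property give $\|\tilde u\|_T\le\beta\|\tilde u\|_T+(1-\beta)\|\tilde g\|_T$, so $\|\tilde u\|_T\le\|\tilde g\|_T$.

The second recursion restarts every $K_x$ steps, so $\|\tilde x_t^m\|\le\eta\sum_{j=1}^{K_x}\|\tilde u_{t-j}^m\|$, where $\tilde u_s=0$ for $s<0$. The triangle inequality and the delay property give $\|\tilde x\|_T\le\eta K_x\|\tilde u\|_T$. Thus the inequalities in (5) hold with $\psi=K_x^2$, and Steps 1–5 apply unchanged. $\qquad\blacksquare$

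### A.2 Key Lemma

**Lemma 3.** *The algorithm of Section 2.1 satisfies $\|\bar u\|_T\le\|\bar g\|_T$ and $\|\tilde x\|_T^2\le\eta^2\psi\|\tilde g\|_T^2$.*

*Proof.* Take trajectory norms in the recursions (2) and (3) for $\bar u$, $\tilde u$ and $\tilde x$. The delay property applies because $u_{-1}=0$ and $\tilde x_0=0$, and each coin in (3) is independent of the vector it multiplies. Using the triangle inequality in (15) and (17), and convexity of $\|\cdot\|_T^2$ in (16), we get

$$
\|\bar u\|_T\le\beta\|\bar u\|_T+(1-\beta)\|\bar g\|_T, \tag{15}
$$

$$
\|\tilde u\|_T^2\le(1-p_u)\big(\beta\|\tilde u\|_T^2+(1-\beta)\|\tilde g\|_T^2\big), \tag{16}
$$

$$
\|\tilde x\|_T\le\|(\tilde x_{t+1})_t\|_T\le\sqrt{1-p_x}\,\big(\|\tilde x\|_T+\eta\|\tilde u\|_T\big). \tag{17}
$$

Solve each inequality for its leftmost term, using $1-\sqrt{1-p_x}\ge p_x/2$ in the last:

$$
\|\bar u\|_T\le\|\bar g\|_T,\qquad
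\|\tilde u\|_T^2\le\frac{(1-\beta)(1-p_u)}{1-(1-p_u)\beta}\,\|\tilde g\|_T^2,\qquad
\|\tilde x\|_T^2\le\frac{4(1-p_x)}{p_x^2}\,\eta^2\|\tilde u\|_T^2.
$$

The product of the two fractions is $\psi$. $\qquad\blacksquare$
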